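# Online Demand Fulfillment with Initial Inventory Placement: A Shorter Regret Analysis

Claude

*Autonomous unpublished manuscript*

A retailer divides the stock of one item among $I$ warehouses and then serves $T$ sequential orders from $J$ regions. Arlotto, Keskin and Wei proved that two standard policies behave very differently in this model. Probabilistic fulfillment can have regret of order $\sqrt T$ even at its best placement, while the regret of score-based fulfillment is bounded uniformly in $T$. We give short, self-contained proofs of both statements. The lower bound, which we prove for their entire family of instances, rests on one exchange of shipments and one self-bounding inequality. The upper bound rests on one cut argument and one maximal inequality, and it improves their constant by a factor of order $J\log(2J)$.

## 1. Introduction

An online retailer decides first where to hold its stock and then which warehouse should serve each order. A common approach to the second decision is to re-solve a linear program in which future demand is replaced by its mean. Probabilistic fulfillment (PF) randomizes in proportion to the solution, and score-based fulfillment (SF) follows its largest entry. The main result of Arlotto et al. (2024) separates these policies when the placement is optimized. It consists of a lower bound for PF and an upper bound for SF, their Theorems 3.1 and 3.2. We reprove both without using any of their lemmas.

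The larger simplification is in the lower bound. The original proof solves the offline program case by case, locates the optimal offline placement, and decomposes the regret by period. It then conditions on an event that confines the demand path and treats three ranges of the current inventory separately. We need none of these steps. We follow a single quantity, the number of units that PF ships from one warehouse to the other warehouse's region. Each such shipment lowers our bound on the rate of further ones by only $1/T$. Summing over time therefore gives an inequality with the expected number of shipments on both sides, and solving it leaves an estimate about a random walk that does not involve the policy.

For the upper bound, we keep the known comparison between fluid and offline solutions but shorten the argument around it. A cut argument handles any change of the demand vector with fixed total in one step. It shows that SF makes no mistake before the last $N$ periods, where $N$ depends only on the demand. A maximal inequality then bounds $\mathbb E[N]$. There is no shortest-path algorithm, no induction over regions, and no need to price an individual mistake.

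### 1.1. Literature Review

The closest work is Arlotto et al. (2024), from which we take the model, the hard instances, and the division of placements into those near to and far from mean demand. Our comparisons and theorem numbers refer to its version of April 24, 2024. We have not compared proofs with the later journal version.

Jasin and Kumar (2012) prove bounded regret for probabilistic re-solving under nondegeneracy. Bumpensanti and Wang (2020) show that its regret can be $\Omega(\sqrt T)$ at a given degenerate capacity, and Li et al. (2026) give related examples under customer choice. The unfavorable scenario that we use, in which valuable demand is low early and high late, goes back to Bumpensanti and Wang (2020) and is also used by Arlotto et al. (2024). Our contribution is Lemma 4.3, which, together with an exchange of shipments, removes the need to track the policy's inventory along that scenario.

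Vera and Banerjee (2021) and Vera et al. (2021) prove bounded regret for score-based policies, including in online matching. The idea that an action with a large fluid score also occurs in an offline optimum is theirs. Charging the loss to a short final part of the horizon is also familiar; see Jasin and Kumar (2012), Arlotto and Gurvich (2019), and Banerjee and Freund (2025). Our Lemma 4.5 is a one-sided form of the sensitivity bounds used by Vera and Banerjee (2021) and Arlotto et al. (2024), proved by standard cycle and cut reasoning (Ahuja et al., 1993). The union bound over sets of regions is the device behind the Bretagnolle–Huber–Carol inequality for multinomial vectors.

## 2. Placement and Fulfillment Model

Write $[k]=\{1,\dots,k\}$. A placement is a vector in
$$U=\Big\{\boldsymbol\kappa\in\mathbb R_+^I:\ \sum_{i}\kappa_i\le\gamma\Big\}.$$
All arguments below also apply if placements must be integral. One order arrives in each period $t\in[T]$. Independently across periods, it comes from region $j$ with probability $\lambda_j>0$, and $D_j(t)$ is the indicator of this event. Let $\boldsymbol D$ denote the whole demand sequence, and set $Z_j(t)=\sum_{s=t}^TD_j(s)$ and $\boldsymbol Z=\boldsymbol Z(1)$.

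Serving region $j$ from warehouse $i$ uses one unit and costs $c_{ij}\ge0$. We treat a lost sale as service from a warehouse $0$ with unlimited stock, at cost $c_{0j}\ge0$. An order directed to a warehouse with less than one unit is lost. Put
$$\lambda_{\min}=\min_j\lambda_j,\qquad c_{\max}=\max_{0\le i\le I,\ j\in[J]}c_{ij}.$$
For an online policy $\pi$, let $c^\pi(\boldsymbol\kappa,\boldsymbol D)$ be its total cost and $\boldsymbol\kappa(t)$ its inventory at the start of period $t$.

### 2.1. The Deterministic Problem

For an inventory vector $\boldsymbol\kappa$ and a demand vector $\boldsymbol z\in\mathbb R_+^J$, define
$$
F(\boldsymbol\kappa,\boldsymbol z)=\min_{\boldsymbol x\ge0}\Big\{\sum_{i=0}^I\sum_{j=1}^Jc_{ij}x_{ij}\ :\ \sum_{i=0}^Ix_{ij}=z_j\ \ (j\in[J]),\quad \sum_{j=1}^Jx_{ij}\le\kappa_i\ \ (i\in[I])\Big\}.
$$
Arlotto et al. (2024) write the demand constraints as inequalities. This makes no difference: scaling down an oversupplied column preserves optimality and the position of its largest entry, and PF is defined only when equality holds.

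The offline cost is $F(\boldsymbol\kappa,\boldsymbol Z)$. The decisions of any policy add up to a feasible solution of this program, so $c^\pi(\boldsymbol\kappa,\boldsymbol D)\ge F(\boldsymbol\kappa,\boldsymbol Z)$ on every sample path.

### 2.2. Minimum-Inventory Regret

Let $\boldsymbol\kappa^{\rm off}$ minimize $\mathbb E[F(\boldsymbol\kappa,\boldsymbol Z)]$ over $U$.

**Definition 2.1.** *The regret of policy $\pi$ with placement $\boldsymbol\kappa$ is*
$$R^\pi(\boldsymbol\kappa)=\mathbb E[c^\pi(\boldsymbol\kappa,\boldsymbol D)]-\mathbb E[F(\boldsymbol\kappa^{\rm off},\boldsymbol Z)].$$
*Its minimum-inventory regret is $\inf_{\boldsymbol\kappa\in U}R^\pi(\boldsymbol\kappa)$.*

By the choice of $\boldsymbol\kappa^{\rm off}$,
$$R^\pi(\boldsymbol\kappa)\ge\mathbb E\big[c^\pi(\boldsymbol\kappa,\boldsymbol D)-F(\boldsymbol\kappa,\boldsymbol Z)\big],\quad\text{with equality at }\boldsymbol\kappa=\boldsymbol\kappa^{\rm off}.\tag{1}$$

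## 3. Comparison of the Two Policies

In period $t$ there are $n=T-t+1$ orders left. Both policies compute an optimal solution $\hat{\boldsymbol x}$ of the fluid program $F(\boldsymbol\kappa(t),n\boldsymbol\lambda)$. Ties may be broken arbitrarily.

### 3.1. Probabilistic Fulfillment (PF)

Using fresh randomness, PF directs an order from region $j$ to warehouse $i\in\{0,\dots,I\}$ with probability $\hat x_{ij}/(n\lambda_j)$.

**Theorem 3.1.** *For each instance in Example 4.1 below, there is a constant $C>0$ such that, for all sufficiently large $T$,*
$$\inf_{\boldsymbol\kappa\in U}R^{\rm PF}(\boldsymbol\kappa)\ge C\sqrt T.$$

### 3.2. Score-Based Fulfillment (SF)

SF directs an order from region $j$ to a warehouse $i\in\{0,\dots,I\}$ that maximizes $\hat x_{ij}$.

**Theorem 3.2.** *For every instance and every $T$,*
$$\inf_{\boldsymbol\kappa\in U}R^{\rm SF}(\boldsymbol\kappa)\le R^{\rm SF}(\boldsymbol\kappa^{\rm off})\le c_{\max}\,\frac{(I+1)^2}{\lambda_{\min}^2}\cdot\frac{J+3}{2}.$$

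Theorem 3.2 of Arlotto et al. (2024) has $J^2(1+2\log(2J))$ in place of $(J+3)/2$. It follows from ours because $(J+3)/2\le2J\le J^2(1+2\log(2J))$ for all $J\ge1$.

## 4. Regret Analysis

We prove the lower bound in Section 4.1 and the upper bound in Section 4.2. The only outside results that we use are three classical facts.

- *Central limit theorem.* The distribution function of a standardized $\mathrm{Binomial}(k,\lambda)$ variable, with $\lambda\in(0,1)$ fixed, converges uniformly to the standard normal distribution function as $k\to\infty$.
- *Hoeffding's lemma* (Hoeffding, 1963). If $X$ has mean zero and lies in an interval of length one, then $\mathbb E[e^{sX}]\le e^{s^2/8}$ for all real $s$.
- *Ville's inequality* (Ville, 1939). If $(L_n)$ is a nonnegative supermartingale with $L_0=1$, then $\mathbb P(\sup_nL_n\ge v)\le1/v$ for all $v>0$.

### 4.1. Lower Bound for Probabilistic Fulfillment

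We use the instances of Arlotto et al. (2024, Example 4.1).

**Example 4.1.** *Let $I=J=2$ and $\gamma=\theta T$, where $\lambda_2<\theta<1$. Both regions have the same lost-sale cost $c_{01}=c_{02}=c_\bullet$, and*
$$c_{22}<c_{11}<c_{21}<c_\bullet<c_{12}.$$

Fix any $\boldsymbol\kappa\in U$, and center the stock of warehouse 2 and the demand of region 2:
$$y=\kappa_2-\lambda_2T,\qquad S_t=\sum_{s=1}^t\big(D_2(s)-\lambda_2\big).$$
We first show that a large value of $|y|$ is costly for every policy.

**Proposition 4.2.** *Let $\alpha=\min\{c_{21}-c_{11},\,c_{11}-c_{22}\}$. Every policy $\pi$ satisfies*
$$R^\pi(\boldsymbol\kappa)\ge\alpha|y|-3c_\bullet\sqrt T.$$

*Proof.* Put $r_{ij}=c_\bullet-c_{ij}$. A plan with shipment totals $x_{ij}$ costs $c_\bullet T$ minus its *saving* $\sum_{i,j\in[2]}r_{ij}x_{ij}$. We compare savings with
$$V=r_{11}(\theta-\lambda_2)T+r_{22}\lambda_2T.$$
Since $r_{12}<0$, $x_{11}\le\theta T-\kappa_2$ and $x_{21}\le\kappa_2-x_{22}$, the saving of $\pi$ is at most
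$$
r_{11}(\theta T-\kappa_2)+r_{21}(\kappa_2-x_{22})+r_{22}x_{22}
=V-(c_{21}-c_{11})(\kappa_2-x_{22})-(c_{11}-c_{22})(\lambda_2T-x_{22}).
$$
The numbers $\kappa_2-\mathbb E[x_{22}]$ and $\lambda_2T-\mathbb E[x_{22}]$ are nonnegative and differ by $y$. Hence the expected saving of $\pi$ is at most $V-\alpha|y|$.

For the benchmark, place $\lfloor(\theta-\lambda_2)T\rfloor$ units in warehouse 1 and $\lfloor\lambda_2T\rfloor$ in warehouse 2. Serve region $j$ only from warehouse $j$, while stock lasts. We have $Z_j\ge\lambda_jT-|S_T|$ and $\lambda_1>\theta-\lambda_2$, so this plan saves at least $V-2c_\bullet(|S_T|+1)$. As $\mathbb E|S_T|\le\sqrt{\operatorname{Var}S_T}\le\sqrt T/2$, the expected offline saving at $\boldsymbol\kappa^{\rm off}$ is at least $V-3c_\bullet\sqrt T$. Subtracting the two estimates proves the claim. Q.E.D.

For the remaining placements, call a shipment from warehouse 2 to region 1 a *cross-shipment*. Let $A$ be the total number of cross-shipments that PF makes, and let $m=\lfloor(1-\theta)T\rfloor$. The next lemma is the only place where we use the definition of PF.

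**Lemma 4.3.** *If $\lambda_2\theta T\ge1$, then*
$$\mathbb E[A\mid\boldsymbol D]\ge\frac1{2T}\sum_{t=1}^mD_1(t)\,(y-S_{t-1})^+.$$

*Proof.* Let $t\le m$ and $n=T-t+1$. Since $n>\theta T$, the fluid solution loses some demand. Shipping from warehouse 2 to either region is cheaper than a lost sale, so the fluid solution uses all of that warehouse's stock. Therefore
$$\hat x_{21}=\kappa_2(t)-\hat x_{22}\ge\kappa_2(t)-\lambda_2n.$$
When the right side is positive, $\kappa_2(t)>\lambda_2\theta T\ge1$, so a unit is available. Thus, given $\boldsymbol D$ and all decisions before period $t$, a cross-shipment occurs in period $t$ with probability at least
$$\frac1T\,D_1(t)\,\big(\kappa_2(t)-\lambda_2n\big)^+.$$

Each unit that has left warehouse 2 either served region 2 or was a cross-shipment. Hence $\kappa_2(t)\ge\kappa_2-\sum_{s<t}D_2(s)-A$, and
$$\big(\kappa_2(t)-\lambda_2n\big)^+\ge(y-S_{t-1}-A)^+\ge(y-S_{t-1})^+-A.$$
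Taking expectations given $\boldsymbol D$ and summing over $t\le m$, we obtain
$$\mathbb E[A\mid\boldsymbol D]\ge\frac1T\sum_{t=1}^mD_1(t)(y-S_{t-1})^+-\frac mT\,\mathbb E[A\mid\boldsymbol D].$$
Since $m\le T$, rearranging completes the proof. Q.E.D.

If region 2 turns out to need all of warehouse 2's stock, every cross-shipment was a mistake. This gives the second half of the lower bound.

**Proposition 4.4.** *For each $M>0$ there is a constant $C_M>0$ such that, for all sufficiently large $T$, every placement with $|y|\le M\sqrt T$ satisfies $R^{\rm PF}(\boldsymbol\kappa)\ge C_M\sqrt T$.*

*Proof.* Suppose that $S_T\ge y$, that is, $Z_2\ge\kappa_2$. PF serves at most $\kappa_2-A$ orders of region 2 from warehouse 2, so at least $A$ other orders of region 2 cost $c_\bullet$ or more each. Give the cross-shipped units to $A$ of those orders, and lose the $A$ orders of region 1 instead. The new plan is feasible and is cheaper by at least $(c_{21}-c_{22})A$. Hence, on every sample path,
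$$c^{\rm PF}(\boldsymbol\kappa,\boldsymbol D)-F(\boldsymbol\kappa,\boldsymbol Z)\ge(c_{21}-c_{22})\,A\,\mathbf 1\{S_T\ge y\}.$$
The indicator is a function of $\boldsymbol D$, so (1) and Lemma 4.3 give
$$R^{\rm PF}(\boldsymbol\kappa)\ge\frac{c_{21}-c_{22}}{2T}\sum_{t=1}^m\mathbb E\big[D_1(t)\,(y-S_{t-1})^+\,\mathbf 1\{S_T\ge y\}\big].\tag{2}$$

For $m/2<t\le m$, consider the three independent events
$$-(M+2)\sqrt T\le S_{t-1}\le-(M+1)\sqrt T,\qquad D_1(t)=1,\qquad S_T-S_t\ge(2M+3)\sqrt T.$$
For large $T$, both $t-1$ and $T-t$ lie between a fixed positive multiple of $T$ and $T$. By the central limit theorem, the intersection then has probability at least some $p>0$ that does not depend on $t$, $T$ or $\boldsymbol\kappa$. On the intersection,
$$y-S_{t-1}\ge\sqrt T\qquad\text{and}\qquad S_T\ge(M+1)\sqrt T-1\ge y.$$
So at least $m/2$ of the expectations in (2) are at least $p\sqrt T$, and the others are nonnegative. It follows that
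$$R^{\rm PF}(\boldsymbol\kappa)\ge(c_{21}-c_{22})\,\frac{pm}{4T}\,\sqrt T.$$
This proves the claim because $m/T\to1-\theta>0$. Q.E.D.

*Proof of Theorem 3.1.* Take $M=4c_\bullet/\alpha$. If $|y|>M\sqrt T$, then Proposition 4.2 gives $R^{\rm PF}(\boldsymbol\kappa)\ge c_\bullet\sqrt T$. Otherwise Proposition 4.4 applies. The theorem holds with $C=\min\{c_\bullet,C_M\}$. Q.E.D.

### 4.2. Upper Bound for Score-Based Fulfillment

We begin with a deterministic fact. When demand changes, an entry of an optimal solution need not fall by more than the total fall in demand over some set of regions.

**Lemma 4.5.** *Let $\boldsymbol z,\boldsymbol z'\in\mathbb R_+^J$ have the same sum $n$, and let $\boldsymbol x$ be optimal for $F(\boldsymbol\kappa,\boldsymbol z)$. For each $i\in\{0,\dots,I\}$ and $j\in[J]$, there are an optimal solution $\boldsymbol x'$ of $F(\boldsymbol\kappa,\boldsymbol z')$ and a set $H\subseteq[J]$ such that*
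$$x_{ij}-x'_{ij}\le\sum_{b\in H}(z_b-z'_b).$$

*Proof.* Among the optimal solutions for $\boldsymbol z'$, choose $\boldsymbol x'$ with $x'_{ij}$ largest. We may assume $x'_{ij}<x_{ij}$, since otherwise $H=\emptyset$ works. Give warehouse $0$ a stock of $n$, and append to both matrices a column $0$ that records unused stock at no cost. The matrix $\boldsymbol d=\boldsymbol x-\boldsymbol x'$ has zero row sums. Its column $0$ sums to zero, and its column $b\in[J]$ sums to $z_b-z'_b$.

Draw an arc from row $a$ to column $b$ if $d_{ab}>0$, and from column $b$ to row $a$ if $d_{ab}<0$. We claim that row $i$ cannot be reached from column $j$. Otherwise the arc from $i$ to $j$ lies on a simple directed cycle. Let $\boldsymbol g$ equal the sign of $\boldsymbol d$ on that cycle and zero elsewhere, so that $\boldsymbol g$ has zero row and column sums. For small $\eta>0$, the matrices $\boldsymbol x-\eta\boldsymbol g$ and $\boldsymbol x'+\eta\boldsymbol g$ lie entrywise between $\boldsymbol x$ and $\boldsymbol x'$. They are therefore feasible for $\boldsymbol z$ and $\boldsymbol z'$, respectively. Their changes in cost are opposite, and both are nonnegative by optimality, so both are zero. Since $g_{ij}=1$, this contradicts the choice of $\boldsymbol x'$.

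Let $B$ be the set of columns reachable from column $j$, including $j$. A reachable row has no positive entry outside $B$, so its sum over $B$ is nonnegative. An unreachable row, such as row $i$, has no negative entry in $B$. Adding the rows gives $\sum_{b\in B}\sum_ad_{ab}\ge d_{ij}$. Take $H=B\setminus\{0\}$. Q.E.D.

Set $\varepsilon=\lambda_{\min}/(I+1)\le1/2$. For $H\subseteq[J]$ and $0\le n\le T$, let
$$W_n(H)=\sum_{t=T-n+1}^T\ \sum_{j\in H}\big(\lambda_j-D_j(t)\big)$$
be the shortfall of demand from $H$ in the last $n$ periods. Let $N$ be the largest $n\in\{0,\dots,T\}$ such that $W_n(H)>\varepsilon n-1$ for some $H$. The value $n=0$ always qualifies.

**Proposition 4.6.** *For every placement and every demand sequence,*
$$c^{\rm SF}(\boldsymbol\kappa,\boldsymbol D)\le F(\boldsymbol\kappa,\boldsymbol Z)+c_{\max}N.$$

*Proof.* Let $t\le T-N$, so that $n=T-t+1>N$. Suppose that the order comes from region $j$ and SF selects warehouse $i$. The score $\hat x_{ij}$ is the largest of $I+1$ numbers with sum $n\lambda_j$, so $\hat x_{ij}\ge\varepsilon n$. Apply Lemma 4.5 with $\boldsymbol z=n\boldsymbol\lambda$ and $\boldsymbol z'=\boldsymbol Z(t)$. It gives an optimal solution $\boldsymbol x'$ of $F(\boldsymbol\kappa(t),\boldsymbol Z(t))$ and a set $H$ with
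$$x'_{ij}\ge\varepsilon n-W_n(H)\ge1.$$
In particular, the selected warehouse has a unit available. Subtracting one from $x'_{ij}$ leaves a feasible solution for the remaining stock and demand, so
$$c_{ij}\le F(\boldsymbol\kappa(t),\boldsymbol Z(t))-F(\boldsymbol\kappa(t+1),\boldsymbol Z(t+1)).$$
Summing over $t$ and using $F\ge0$, we see that the first $T-N$ periods cost at most $F(\boldsymbol\kappa,\boldsymbol Z)$. Each of the last $N$ periods costs at most $c_{\max}$. Q.E.D.

*Proof of Theorem 3.2.* Fix $H$. The increments of $n\mapsto W_n(H)$ are independent, have mean zero, and lie in an interval of length one. By Hoeffding's lemma,
$$L_n(H)=\exp\big(4\varepsilon W_n(H)-2\varepsilon^2n\big)$$
is a supermartingale starting at one. The definition of $N$ gives $L_N(H)>\exp(2\varepsilon^2N-4\varepsilon)$ for some $H$. Ville's inequality and a union bound over the $2^J$ sets therefore give, for all $u\ge0$,
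$$\mathbb P(N\ge u)\le2^Je^{4\varepsilon-2\varepsilon^2u}\le e^{J+2-2\varepsilon^2u}.$$
Consequently,
$$\mathbb E[N]\le\int_0^\infty\min\big\{1,\,e^{J+2-2\varepsilon^2u}\big\}\,du=\frac{J+3}{2\varepsilon^2}.$$
The theorem follows from Proposition 4.6 at $\boldsymbol\kappa^{\rm off}$ and the equality case of (1). Q.E.D.

## 5. Conclusion

The separation found by Arlotto et al. (2024) follows from two comparisons along sample paths. At any placement that is not already too costly, PF makes order $\sqrt T$ cross-shipments in expectation on demand paths where each one is a mistake. SF agrees with an offline optimum until a final stretch whose expected length is bounded uniformly in $T$. These comparisons recover both theorems at full strength, with a smaller constant in the upper bound.
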